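# Lower Bounds for Hybrid Coordinate Descent on SLOPE

Claude

*Autonomous unpublished manuscript*

## Abstract

The hybrid solver for Sorted L-One Penalized Estimation (SLOPE) alternates proximal gradient descent (PGD) with coordinate descent on clusters of coefficients. It converges, and in benchmarks it is much faster than PGD. We prove three limits on its worst-case guarantees. First, it has no convergence rate in terms of the dimension, the smoothness constant, and the distance to the solution: with three standardized features, it can stall for arbitrarily long while the error of PGD is at most $41/t$. Second, at condition number $\kappa$, with the standard step size and unrestricted dimension, its worst-case contraction per PGD step is exactly $(1-1/\kappa)^2$, however many coordinate passes are added. Third, we consider all descent methods that optimize exactly over the current clusters and split only clusters that are not optimal. With $p$ features, these can need $\Omega(\min\{\kappa,\sqrt{\kappa p},p^2\})$ rounds to remove a tenth of the error left by an initial round, whichever splits they choose. Our examples allow any shape of the penalty sequence, but they use weak regularization.

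## 1 INTRODUCTION

This paper concerns the worst-case cost of solving SLOPE (Bogdan et al., 2015) by coordinate descent. Given $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$, the problem is

$$
\min_{\beta\in\mathbb R^p}P(\beta)=f(\beta)+J(\beta),\qquad f(\beta)=\tfrac12\|y-X\beta\|^2,\qquad J(\beta)=\sum_{j=1}^p\lambda_j|\beta_{(j)}|, \tag{1}
$$

where $|\beta_{(1)}|\ge\dots\ge|\beta_{(p)}|$ and $\lambda_1\ge\dots\ge\lambda_p>0$.

Since $J$ is not separable, ordinary coordinate descent can stop at a suboptimal point. Larsson et al. (2023) resolved this by updating whole clusters of coefficients with equal magnitude, and by inserting occasional PGD steps that can split the clusters. Their hybrid solver now underlies packages in four languages (Larsson et al., 2025). They prove convergence but give no rate. As possible improvements, they suggest other splitting rules and second-order solvers on the current clusters, in the manner of Bareilles et al. (2023).

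One might expect the solver to inherit the $O(\|X\|_2^2\|\beta^{(0)}-\beta^*\|^2/t)$ guarantee of PGD (Beck and Teboulle, 2009), since the added steps never increase the objective. One might also hope that enough coordinate passes, or a better splitting rule, would yield an accelerated rate. We show that neither expectation is met.

Existing lower bounds do not answer these questions. Those for cyclic coordinate descent concern fixed blocks and smooth objectives (Sun and Ye, 2021; Kamri et al., 2025). For Wolfe's method and the Lawson–Hanson algorithm, exponential bounds are known under particular insertion rules (De Loera et al., 2020; Disser and Mosis, 2026). Exponential bounds for *all* pivot rules of the active-set method are known for nonconvex problems (Disser and Mosis, 2025; Bach et al., 2025). From this last line of work we borrow the idea of leaving the method a single improving move. Our bound for all splitting rules is only polynomial, but it holds for strongly convex instances of (1) with controlled condition number. We know of no earlier lower bound for the hybrid solver or for cluster splitting in SLOPE.

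Our examples exploit the fact that the blocks change during the run. A cluster can carry its members far from the solution and then dissolve (Theorem 2.1). A coefficient can also be captured by a new cluster each time it leaves the previous one (Theorems 2.3 and 2.5).

**Notation.** Let $\beta^*$ solve (1) and put $\operatorname{gap}(\beta)=P(\beta)-P(\beta^*)$. We write $L=\|X\|_2^2$. The condition number of a problem is that of $X^TX$. A *cluster* of $\beta$ is a maximal set of indices on which $|\beta_j|$ is constant. Its *direction* is the vector equal to $\operatorname{sign}(\beta_j)$ on the cluster and zero elsewhere, with $\operatorname{sign}(0)=1$. The directions of the nonzero clusters span a subspace $V(\beta)$. The canonical basis vectors are denoted $e_j$.

## 2 LOWER BOUNDS FOR THE HYBRID SOLVER

A *cluster update* minimizes $P$ exactly on the line through $\beta$ in the direction of one cluster. A *pass* runs through the clusters and consists of at most $p$ such updates. We allow the order used in Algorithm 1 of Larsson et al. (2023), which starts from the largest magnitude. We also allow any permutation of the clusters, which covers the random order of Larsson et al. (2025).

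A *PGD step* of size $\gamma$ is $\beta^+=\operatorname{prox}_{\gamma J}(\beta-\gamma\nabla f(\beta))$. We call it *admissible* if it passes the usual backtracking test

$$
f(\beta^+)\le f(\beta)+\nabla f(\beta)^T(\beta^+-\beta)+\|\beta^+-\beta\|^2/(2\gamma).
$$

The size $1/L$ is always admissible. By Lemma 2.3 of Beck and Teboulle (2009), an admissible step satisfies

$$
P(\beta^+)\le P(x)+\frac{\|x-\beta\|^2-\|x-\beta^+\|^2}{2\gamma}\qquad\text{for all }x. \tag{2}
$$

A *round* of the hybrid solver is a PGD step followed by one or more passes. An *iteration* is a single PGD step or a single pass. We write $\beta^{(t)}$ for the point after $t$ iterations and use $\beta^{[t]}$ when counting rounds. The original algorithm has $\gamma=1/L$ and a fixed number of passes per round.

### 2.1 Coordinate Descent Updates Destroy the Sublinear Rate

For small $\varepsilon>0$, let $a=\sqrt{1-\varepsilon^2}$ and

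$$
X=\begin{bmatrix}\varepsilon&\varepsilon&1/\sqrt3\\0&0&1/\sqrt3\\a&-a&1/\sqrt3\end{bmatrix},\qquad y=\begin{bmatrix}1\\1\\0\end{bmatrix}. \tag{3}
$$

The matrix is invertible and its columns have unit norm, so $1\le L\le3$. Mapping $\mathbb R^3$ isometrically onto the mean-zero vectors in $\mathbb R^4$ centers the data without changing $P$.

**Theorem 2.1.** *Consider (3) with $\varepsilon$ below a sufficiently small absolute constant and any $\lambda$ with $\lambda_1\le\varepsilon/100$. Start from $\beta^{(0)}=0$.*

1. *We have $\|\beta^*\|_\infty\le3$, and $t\ge1$ steps of PGD with size $1/L$ leave a gap of at most $41/t$.*
2. *The hybrid solver, with any admissible step sizes in $[1/4,1]$ (such as $1/L$) and any positive numbers of passes per round, satisfies*
$$
\operatorname{gap}(\beta^{(t)})\ge\frac1{500}\qquad\text{for all }t\le(600\,\varepsilon)^{-2}.
$$

The proof is in Appendix A.1. The first PGD step ties $\beta_1$ to $\beta_2$. Their columns nearly cancel, so the cluster update moves both coefficients a distance of order $1/\varepsilon$. Further progress requires the cluster to split, and after the split every available move is short.

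Letting $\varepsilon\to0$ shows that the gap of the hybrid solver has no vanishing bound that depends only on $t$, the number of passes per round, and upper bounds on $n$, $p$, $L$, $\|y\|$, and $\|\beta^{(0)}-\beta^*\|$. In particular, the solver can be slower than PGD by an unbounded factor at a fixed accuracy.

*Remark 2.2.* For $\lambda_1=\varepsilon/100$, the stall lasts $\Omega(\lambda_1^{-2})$ iterations. This order is the largest possible when $p=3$, $\|y\|^2=2$, and the number of passes per round is bounded. To see this, we use the familiar argument based on the size of a level set (see Beck and Tetruashvili, 2013). All iterates satisfy $\lambda_1\|\beta\|_\infty\le P(0)=1$, as does $\beta^*$, so $\|\beta-\beta^*\|^2\le12/\lambda_1^2$. Taking $x=\beta+\xi(\beta^*-\beta)$ in (2), with $\xi\in[0,1]$ and $\gamma\ge1/4$, gives

$$
\operatorname{gap}(\beta^+)\le(1-\xi)\operatorname{gap}(\beta)+24\xi^2/\lambda_1^2.
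$$

Induction with $\xi=2/(t+2)$ then yields $\operatorname{gap}(\beta^{[t]})\le96/(\lambda_1^2(t+2))$ for $t\ge1$.

### 2.2 The Exact Linear Rate

A bound on the condition number restores a rate. If the condition number is at most $\kappa$, then a PGD step of size $1/L$ multiplies the gap by at most $(1-1/\kappa)^2$ (Taylor et al., 2018, Theorem 3.3). Passes do not increase $P$, so

$$
\operatorname{gap}(\beta^{[t+1]})\le(1-1/\kappa)^2\operatorname{gap}(\beta^{[t]}). \tag{4}
$$

This estimate gives the passes no credit at all, and yet it is sharp.

**Theorem 2.3.** *Let $\kappa>1$ and $\delta>0$, let $T\ge2$ and $M\ge1$ be integers, and put $p=2MT+2$. For every penalty sequence $\lambda\in\mathbb R^p$, there is a problem with condition number $\kappa$ and columns of equal norm on which the hybrid solver, started at zero with step size $1/L$, satisfies*

$$
\operatorname{gap}(\beta^{[t+1]})\ge\left[\Big(\frac{\kappa-1}{\kappa+1/M}\Big)^2-\delta\right]\operatorname{gap}(\beta^{[t]}),\qquad 1\le t<T,
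$$

*with all these gaps positive. The same problem works for all positive numbers of passes, and also if the passes are replaced by exact minimization over $V(\beta)$.*

The proof is in Appendix A.2. Taking $M$ large shows that, over all dimensions and starting points, the factor in (4) cannot be improved even on average over any fixed number of rounds.

In the example, one pair of coefficients climbs a ladder whose rungs are the other clusters. Each PGD step lands the pair on the next rung, which holds it back during the passes.

### 2.3 Other Splitting Strategies

The ladder in Theorem 2.3 is tuned to one step size. We next give a single problem that defeats every choice of step size and splitting rule in the following model.

**Definition 2.4.** A point $\beta$ is *settled* if it minimizes $P$ over $V(\beta)$. A cluster of $\beta$ is *stable* if $P(\beta+d)\ge P(\beta)$ for every $d$ supported on that cluster. A *splitting sequence* is a sequence of settled points $\beta^{[0]},\beta^{[1]},\dots$ such that, for each $t$,

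- $P(\beta^{[t+1]})\le P(\beta^{[t]})$, and
- indices in a common stable cluster of $\beta^{[t]}$ lie in a common cluster of $\beta^{[t+1]}$.

A point that no cluster update improves is settled, because the restriction of $P$ to $V(\beta)$ is convex and is differentiable near $\beta$. The definition therefore models coordinate descent run to completion, as well as exact second-order solves.

The model places no limit on computation. A method may know $\beta^*$, split every unstable cluster in any way, merge any clusters, and move any distance. A rule that splits a cluster only when some directional derivative within it is negative meets the second condition.

**Theorem 2.5.** *There is an absolute constant $c>0$ with the following property. For all sufficiently large $p$ and $\kappa$, and every penalty sequence $\lambda\in\mathbb R^p$, there is a problem with condition number at most $\kappa$ on which every splitting sequence starting from*

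$$
\beta^{[0]}=\operatorname*{arg\,min}\big\{P(\beta):\beta\in V(\operatorname{prox}_J(X^Ty))\big\}
$$

*satisfies*

$$
\operatorname{gap}(\beta^{[t]})\ge\tfrac9{10}\operatorname{gap}(\beta^{[0]})>0\qquad\text{for all }t\le c\min\{\kappa,\sqrt{\kappa p},\,p^2\}.
$$

*The bound also holds if each round is a PGD step of any size that does not increase $P$, followed by any procedure that reaches a settled point without increasing $P$ or splitting a cluster.*

The proof is in Appendix A.3. Since $J$ is positively homogeneous, $\beta^{[0]}$ is the result of one PGD step from zero, of any size, followed by an exact solve on the resulting clusters.

The construction has five ladders, each with $k$ feet and $m$ rungs. Feet and rungs have different spacings, so the $5km$ foot–rung pairs meet one after another although they involve only $5(k+m)$ coefficients. At each point of the run, exactly two pairs are tied and one of them is stable. Releasing the other forces the next pair to become tied.

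*Remark 2.6.* For $\kappa\le p$, the bound has the optimal order by (4). The term $p^2$ is the limit of our technique: each point of the run minimizes $P$ on a different hyperplane, and there are only $p^2$ hyperplanes of the form $\beta_i=\pm\beta_j$ or $\beta_i=0$.

*Remark 2.7.* From the same starting point, $t$ steps of FISTA leave a gap of at most $2L\|\beta^{[0]}-\beta^*\|^2/(t+1)^2$ (Beck and Teboulle, 2009, Theorem 4.4). By strong convexity, this is at most $4\kappa\operatorname{gap}(\beta^{[0]})/(t+1)^2$. Thus, for $\kappa=p$, FISTA halves the gap in $O(\sqrt p)$ gradient steps, whereas every splitting sequence needs $\Omega(p)$ exact solves.

## 3 DISCUSSION

We have shown that the convergence guarantee for the hybrid solver cannot be strengthened to the sublinear rate of PGD. Under strong convexity, its dimension-free worst-case rate per round equals that of a single PGD step. No choice of splitting rule within Definition 2.4 gives acceleration.

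These results are compatible with the strong empirical performance of the solver. In all our examples, $\lambda$ is small relative to $X^Ty$. The ladders are also carefully tuned, and the design in Theorem 2.5 is not standardized. We make no claim about random designs or strong regularization.

The results do indicate what an accelerated variant must do. It has to split clusters that are currently optimal, avoid settling on its clusters, or allow the objective to increase. Methods with momentum can do all three. It remains open whether the bound in Theorem 2.5 has the right order when $\kappa\gg p$.

# Supplement to *Lower Bounds for Hybrid Coordinate Descent on SLOPE*

## A PROOFS

We use two elementary facts.

**(F1)** The norm $J$ is $\lambda_1$-Lipschitz with respect to $\|\cdot\|_1$. Hence $\operatorname{prox}_{\theta J}$ moves each entry by at most $\theta\lambda_1$. By symmetry and uniqueness, it also maps equal entries to equal entries.

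**(F2)** The problem with data $(X,y/\theta,\lambda)$ is obtained from the one with data $(X,y,\theta\lambda)$ by dividing points by $\theta$ and objective values by $\theta^2$. PGD steps and cluster updates commute with this scaling. In Theorems 2.3 and 2.5, we may therefore use the penalty $\theta J$ with $\theta>0$ as small as we wish.

### A.1 Proof of Theorem 2.1

Put $s=\varepsilon(\beta_1+\beta_2)$, $h=a(\beta_1-\beta_2)$, and $r=\beta_3/\sqrt3$. Then

$$
f(\beta)=\tfrac12\big[(1-s-r)^2+(1-r)^2+(h+r)^2\big]\ge s^2/4. \tag{5}
$$

On the plane $\beta_1=\beta_2$,

$$
f(\beta)=\frac14+\frac13\Big(s-\frac12\Big)^2+\frac32\Big(r-\frac{2-s}3\Big)^2,\qquad J(\beta)\le\frac{|s|}{100}+\varepsilon|r|. \tag{6}
$$

**Part 1.** The point $\beta^\circ=(-1/(2a),1/(2a),\sqrt3)$ has $f(\beta^\circ)=0$ and $\|\beta^\circ\|_1\le3$. Thus

$$
\lambda_1\|\beta^*\|_\infty\le P(\beta^*)\le3\lambda_1. \tag{7}
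$$

The gap of PGD after $t$ steps is at most $L\|\beta^*\|^2/(2t)$ (Beck and Teboulle, 2009, Theorem 3.1), which is at most $81/(2t)$.

**The first pass brings $P$ below $0.3$.** We have $X^Ty=(\varepsilon,\varepsilon,2/\sqrt3)$. By (F1), the first PGD step gives $0<\beta_1=\beta_2=O(\varepsilon)$ and $r=2\gamma/3+O(\varepsilon)$. The clusters are $\{1,2\}$ and $\{3\}$.

An $\ell$-Lipschitz convex term displaces the minimizer of a univariate quadratic with unit curvature by at most $\ell$. On the plane $\beta_1=\beta_2$, an update of $\{3\}$ therefore sets $r=(2-s)/3+O(\varepsilon)$. Likewise, an update of $\{1,2\}$ sets $s$ within $\lambda_1/\varepsilon\le1/100$ of $1-r$.

*Case 1: $\{3\}$ is updated first.* Then $r=2/3+O(\varepsilon)$ and the clusters do not merge. The update of $\{1,2\}$ is at least as good as the choice $s=1/3$. By (6), it gives

$$
P\le\tfrac5{18}+\tfrac1{300}+O(\varepsilon)<0.3.
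$$

*Case 2: $\{1,2\}$ is updated first.* Since $\gamma\in[1/4,1]$, we get $s\in[0.32,0.85]$. The pair now has magnitude of order $1/\varepsilon$, so the clusters do not merge. By (6), the update of $\{3\}$ gives

$$
P\le\tfrac14+\tfrac13(0.35)^2+0.0085+O(\varepsilon)<0.3.
$$

No later update increases $P$. By (6), every point from the end of the first pass onward therefore satisfies

$$
\beta_1=\beta_2\quad\Longrightarrow\quad s\ge\tfrac12-\sqrt{0.15}>0.11. \tag{8}
$$

**Updates from points with $\beta_1\ne\beta_2$ are short.** Let $w\in\{0,\pm1\}^3$ be a cluster direction at such a point. If $w_3\ne0$, the second entry of $Xw$ is $\pm1/\sqrt3$. If $w_3=0$, then $w_1\ne w_2$, and the third entry of $Xw$ has magnitude at least $a$. In both cases $\|Xw\|^2\ge1/3\ge\|w\|^2/9$. Exact minimization along $w$ thus gives

$$
P(\beta)-P(\beta^+)\ge\tfrac12\|X(\beta^+-\beta)\|^2\ge\tfrac1{18}\|\beta^+-\beta\|^2.
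$$

For a PGD step, (2) with $x=\beta$ and $\gamma\le1$ gives a decrease of at least $\frac12\|\beta^+-\beta\|^2$. For either kind of update,

$$
|s^+-s|\le\sqrt2\,\varepsilon\|\beta^+-\beta\|\le6\varepsilon\sqrt{P(\beta)-P(\beta^+)}. \tag{9}
$$

**Part 2.** Let $2\le t\le(600\varepsilon)^{-2}$. Among the points visited from the end of the first pass through $\beta^{(t)}$, take the last one with $\beta_1=\beta_2$. It exists because the first pass ends on this plane, and it satisfies (8).

At most $3t$ updates follow this point. Each satisfies (9), and together they decrease $P$ by at most $0.3$. By the Cauchy–Schwarz inequality, the value of $s$ at $\beta^{(t)}$ is at least

$$
0.11-6\varepsilon\sqrt{0.9\,t}\ge0.1.
$$

Now (5) and (7) give $\operatorname{gap}(\beta^{(t)})\ge1/400-3\lambda_1\ge1/500$. The cases $t<2$ follow by monotonicity. ∎

### A.2 Proof of Theorem 2.3

Put $\mu=1/\kappa$ and define

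$$
Q_\pm=\frac12\begin{bmatrix}1+\mu&\pm(1-\mu)\\\pm(1-\mu)&1+\mu\end{bmatrix}.
$$

Both matrices have eigenvalues $\mu$ and $1$. The vector $(1,1)$ has eigenvalue $\mu$ for $Q_-$ and eigenvalue $1$ for $Q_+$.

Let $Q$ be block diagonal with one block $Q_-$ and $MT$ blocks $Q_+$, and let $X=Q^{1/2}$. The columns have equal norm, $L=1$, and the condition number is $\kappa$. Call the first two coordinates the *foot*. Divide the other blocks into $T$ *rungs* of $M$ blocks each.

We use the penalty $\theta J$. Let $\ell_t$ be the sum of $\lambda_j$ over $2M(T-t)<j\le2M(T-t+1)+2$. Starting from $u_0=0$, define

$$
b_t=(1-\mu)u_{t-1}+\mu,\qquad u_t=\frac{\mu+Mb_t-\theta\ell_t/2}{\mu+M},\qquad1\le t\le T.
$$

Choose $y$ so that $X^Ty$ equals $\mu$ on the foot and $b_t$ on rung $t$. At $\theta=0$, the recursion gives $1-u_t=\rho^t$, where

$$
\rho=\frac{M(1-\mu)}{M+\mu}=\frac{\kappa-1}{\kappa+1/M},
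$$

and

$$
0<b_1<u_1<b_2<\dots<b_T<u_T<1. \tag{10}
$$

For small $\theta$, the differences in (10) stay bounded away from zero.

We claim that round $t$ ends with the foot and rung $t$ at the value $u_t$, and with every other rung $j$ at a common value $b_j+O(\theta)$.

Suppose that the round starts with the foot at $u_{t-1}$ and with each rung constant, as is true for $t=1$. The gradient step sends rung $j$ to $b_j$ and the foot to $b_t$. By (F1), the proximal map then produces exactly $T$ positive clusters, with values $b_j+O(\theta)$. They are the rungs, with the foot attached to rung $t$.

The directions of these clusters are $Q$-orthogonal. As long as the cluster values stay positive and in the same order, $P$ is therefore a separable quadratic function of them. The term for cluster $t$, at value $u$, is

$$
(\mu+M)u^2-2(\mu+Mb_t)u+\theta\ell_tu,
$$

which is minimized at $u_t$. The term for any other cluster $j$ is minimized at $b_j+O(\theta)$.

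By (10), moving any subset of the clusters to these values preserves their strict order. By convexity, these moves are then the exact cluster updates. One pass in any order thus reaches the minimizer over $V(\beta)$, and further passes do nothing. This proves the claim.

The loss $f$ vanishes when the foot is at $1$ and each rung $j$ is at $b_j$. At $\theta=0$ we also have $M(u_t-b_t)=\mu(1-u_t)$. Hence

$$
\lim_{\theta\to0}\operatorname{gap}(\beta^{[t]})=\Big[\mu(1-u_t)^2+M(u_t-b_t)^2\Big]_{\theta=0}=\mu\Big(1+\frac\mu M\Big)\rho^{2t}.
$$

The finitely many ratios of consecutive gaps all tend to $\rho^2$. Taking $\theta$ small and applying (F2) completes the proof. ∎

### A.3 Proof of Theorem 2.5

We first construct the run without a penalty and show that it has no shortcuts. We then restore the penalty by the implicit function theorem. Throughout, $\eta\le1/100$ is a sufficiently small positive absolute constant, and the constants in $O(\eta)$ and $O(\sqrt\eta)$ are absolute.

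**Indices.** Fix integers $1\le k\le m$ with $5(k+m)\le p-1$, and put

$$
T=5km,\qquad N=4T/\eta,\qquad\tau(t)=\frac t{N-1-t}.
$$

For $g\in\{0,\dots,4\}$, ladder $g$ consists of feet $F(g,i)$, $0\le i<k$, and rungs $R(g,j)$, $0\le j<m$. Each foot and each rung is one of the first $p-1$ coordinates. The remaining coordinates among the first $p-1$ are *spare*.

Every $t\in\{0,\dots,T-1\}$ has a unique representation $t=5kj+5i+g$. Define *pair $t$* to be $\{F(g,i),R(g,j)\}$, and set

$$
\nu_t=e_{F(g,i)}-e_{R(g,j)},\qquad H_t=\{\beta:\nu_t^T\beta=0\},\qquad E_t=\tau(t)-\tau(5kj).
$$

Any three consecutive pairs lie on different ladders. On $[0,T-1]$ we have $0\le\tau\le\eta$ and $0\le\tau'\le2/N$. Hence

$$
0\le E_t\le10k/N=\eta/(2m).
$$

**The inverse Hessian.** Let $d_\ell$ equal $0$, $1$, or $\frac12$ according as $\ell\equiv0$, $\pm1$, or $\pm2\pmod5$. Let $K$ be the $5\times5$ circulant matrix with $K_{gg}=N-2\eta$ and $K_{gg'}=N-d_{g-g'}$ for $g\ne g'$. Its eigenvalues are $5N-3-2\eta$ and $(3\pm\sqrt5)/4-2\eta$, all of which are positive.

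Define a symmetric matrix $A$ of order $p-1$ by

$$
\begin{aligned}
A_{F(g,i),F(g',i')}&=K_{gg'}+\eta\,\mathbf 1\{(g,i)=(g',i')\},\\
A_{R(g,j),R(g,j)}&=\eta+\tau(5kj),\\
A_{F(g,i),R(g,j)}&=-E_{5kj+5i+g}/2.
\end{aligned}
$$

The diagonal entries of the spare coordinates are $1$, and all other entries are zero.

On each ladder, the foot–rung block has Frobenius norm at most $\sqrt{km}\,\eta/(4m)\le\eta/4$. The contribution $K\otimes\mathbf 1\mathbf 1^T$ on the feet is positive semidefinite with norm at most $5kN$. Consequently,

$$
\tfrac34\eta I\preceq A\preceq(5kN+1)I. \tag{11}
$$

On the ladder coordinates, $A$ differs from the contribution of $K$ by a matrix of norm at most $3\eta$.

We identify vectors in $\mathbb R^{p-1}$ with vectors in $\mathbb R^p$ whose last entry is zero, and put $G_{st}=\nu_s^TA\nu_t$. The definition of $A$ gives

$$
G_{tt}=N+\tau(t)=\frac{(N-1)(N-t)}{N-1-t},\qquad G_{t,t+1}=N-1,\qquad|G_{st}-N+d_{s-t}|\le2\eta. \tag{12}
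$$

**The data.** For a large number $B$, define $z\in\mathbb R^{p-1}$ by

$$
z_{F(g,i)}=(g+1)B+N-g-5i,\qquad z_{R(g,j)}=(g+1)B+5kj,
$$

with the spare entries equal to $6B,7B,\dots$. Then $\nu_t^Tz=N-t$.

The last coordinate serves only to produce the right starting point. Fix $b\in\mathbb R^{p-1}$ with positive entries that are equal on pair $0$ and otherwise distinct. For a large $U>\max_jb_j$, put $q=(b-A^{-1}z)/U$. Writing $\beta=(\beta',\beta_p)$, define

$$
f(\beta)=\tfrac12(\beta'-z)^TA^{-1}(\beta'-z)+\tfrac12(\beta_p+q^T\beta'-U)^2.
$$

Let $Q$ be the Hessian of $f$ and let $\hat z=(z,U-q^Tz)$ be its minimizer. Then $f$ is the loss for $X=Q^{1/2}$ and $y=X\hat z$, and

$$
X^Ty=-\nabla f(0)=(b,U). \tag{13}
$$

We have $Q=S^T\operatorname{diag}(A^{-1},1)S$, where $S=\left[\begin{smallmatrix}I&0\\q^T&1\end{smallmatrix}\right]$. The leading block of $Q^{-1}$ is therefore $A$. Take $U$ large enough that $\|q\|\le1$. Then $\|S\|_2,\|S^{-1}\|_2\le2$, and (11) shows that the condition number of $Q$ is less than $Ck^2m$ for a constant $C$ that depends only on $\eta$.

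The set $\{f\le N\}$ lies in a ball about $\hat z$ whose radius does not depend on $B$ or $U$. Regard each ladder, each spare coordinate, and the last coordinate as a separate group. Choosing first $B$ and then $U$ large, we obtain a bounded open box $\mathcal B\supset\{f\le N\}$ on which all coordinates are positive and different groups take values in disjoint intervals.

**The run without a penalty.** By (12), the minimizer of $f$ on $H_t$ is

$$
x_t=\hat z-\alpha_tQ^{-1}\nu_t,\qquad\alpha_t=\frac{N-t}{G_{tt}}=1-\frac t{N-1}.
$$

It satisfies

$$
\nu_s^Tx_t=N-s-\alpha_tG_{st}=t-s+d_{s-t}+O(\eta), \tag{14}
$$

and this quantity is exactly zero for $s=t$ and $s=t+1$. Moreover,

$$
f(x_t)=\frac{(N-t)(N-1-t)}{2(N-1)},\qquad0<f(x_{t-1})-f(x_t)=\frac{N-t}{N-1}\le1\quad(t\ge1). \tag{15}
$$

**Lemma A.1.** *Let $\beta\in H_t$ and $f(\beta)\le f(x_t)+1$. If two coordinates of $\beta$ have equal magnitude, then they form pair $t-1$, $t$, or $t+1$. For $t\le T-2$, the ties of $x_t$ are exactly pairs $t$ and $t+1$.*

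*Proof.* Since $f(\beta)\le N/2+1$, we have $\beta\in\mathcal B$. Only equalities within a ladder therefore need to be considered.

Write $\beta=x_t+w$. Then $\nu_t^Tw=0$. As $\nabla f(x_t)$ is a multiple of $\nu_t$, we also have $w^TQw\le2$. The Cauchy–Schwarz inequality gives

$$
|v^Tw|\le\sqrt{2v^TAv}\qquad\text{for all }v\in\mathbb R^{p-1}. \tag{16}
$$

Consider first a foot and a rung forming pair $s$, with $|s-t|\ge2$. Applying (16) to $v=\nu_s-\nu_t$ and using (12), we get $|\nu_s^Tw|\le2\sqrt{d_{s-t}}+O(\sqrt\eta)$. Together with (14), this gives

$$
|\nu_s^T\beta|\ge|t-s+d_{s-t}|-2\sqrt{d_{s-t}}-O(\sqrt\eta).
$$

If $|s-t|\in\{2,3\}$, then $d_{s-t}=\frac12$ and the right side is at least $\frac32-\sqrt2-O(\sqrt\eta)$. If $|s-t|\ge4$, it is at least $1-O(\sqrt\eta)$. Both bounds are positive for small $\eta$.

Next, let $v$ be the difference of the basis vectors of two feet, or of two rungs, on one ladder. The contribution of $K$ annihilates $v$, so $v^TAv$ and $v^TA\nu_t$ are $O(\eta)$. Since $|v^Tz|\ge5$, inequality (16) gives $|v^T\beta|\ge5-O(\sqrt\eta)>0$.

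Finally, (14) gives $\nu_{t-1}^Tx_t=2+O(\eta)\ne0$ when $t\ge1$. ∎

**Restoring the penalty.** We now regard $E=(E_0,\dots,E_{T-2})$ as a variable near the value chosen above. We keep $z$, $b$, and $U$ fixed, and define $A$, $q$, and $f=f_E$ by the same formulas. Identity (13) remains valid.

For $t\le T-2$, let $\sigma_t$ assign to each coordinate the mean of the weights $\lambda_j$ over the ranks occupied by its cluster in $x_t$. This vector is a subgradient of $J$ at every positive point with the same order and ties as $x_t$.

Let $x_t(\theta,E)$ minimize $f_E(\beta)+\theta\sigma_t^T\beta$ on $H_t$. It depends smoothly on $(\theta,E)$. Consider the system

$$
\nu_{t+1}^Tx_t(\theta,E)=0,\qquad0\le t\le T-2. \tag{17}
$$

At $\theta=0$, the left side of equation $t=5kj+5i+g$ is

$$
N-t-1-\frac{(N-t)(N-1)}{N+\tau(5kj)+E_t}.
$$

It vanishes at the original $E$, depends only on $E_t$, and has a positive derivative in $E_t$. The Jacobian with respect to $E$ is thus diagonal and invertible. By the implicit function theorem, (17) has a solution $E(\theta)$ for small $\theta$ that tends to the original $E$ as $\theta\to0$.

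Put $P=f_{E(\theta)}+\theta J$ and $\tilde x_t=x_t(\theta,E(\theta))$. For sufficiently small $\theta>0$, the condition number is still less than $Ck^2m$, and $\{P\le P(\tilde x_0)\}\subset\mathcal B$. In addition, the following hold for $t\le T-2$.

**(a)** *The point $\tilde x_t$ is the unique minimizer of $P$ on $H_t$, and its ties are exactly pairs $t$ and $t+1$.* By (17) and continuity, it has the same order and ties as $x_t$. Thus $\nabla f_{E(\theta)}(\tilde x_t)+\theta\sigma_t$ is a subgradient of $P$ at $\tilde x_t$. By construction, this subgradient is a multiple of $\nu_t$. Uniqueness follows from strong convexity.

**(b)** *The point $\tilde x_t$ is settled, and pair $t+1$ is a stable cluster.* We have $V(\tilde x_t)\subset H_t$, and any change to the coordinates of pair $t+1$ keeps the point in $H_t$. Both statements now follow from (a).

**(c)** *If $t\ge1$, $\beta\in H_t$, and $P(\beta)\le P(\tilde x_{t-1})$, then $\beta$ is positive and its ties are among pairs $t-1$, $t$, and $t+1$.* Otherwise there would be counterexamples along a sequence $\theta\to0$. They are bounded, so a subsequence converges. By (15), the limit lies in $H_t$ and has loss at most $f(x_t)+1$. It also has a nonpositive entry or a forbidden tie, which contradicts the choice of $\mathcal B$ or Lemma A.1.

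**(d)** *We have $\operatorname{gap}(\tilde x_t)\ge\frac9{10}\operatorname{gap}(\tilde x_0)>0$.* As $\theta\to0$, $\operatorname{gap}(\tilde x_t)$ tends to $f(x_t)$. By (15), $f(x_t)\ge(1-\eta)^2f(x_0)$.

**Every round advances by at most one point.** By (13) and (F1), $\operatorname{prox}_{\theta J}(X^Ty)$ is positive for small $\theta$, and its only tie is pair $0$. Its cluster subspace is $H_0$, so $\beta^{[0]}=\tilde x_0$ by (a).

Suppose that a splitting sequence is at $\tilde x_{t-1}$, where $1\le t\le T-2$, and let $\beta$ be its next point. Then $\beta\in\mathcal B$, so $\beta$ is positive. By (b), pair $t$ stays tied, so $\beta\in H_t$. There are two cases.

- If $\beta\in H_{t-1}$, then $P(\beta)\le P(\tilde x_{t-1})$ and (a) force $\beta=\tilde x_{t-1}$.
- Otherwise, (c) shows that $V(\beta)$ is $H_t$ or $H_t\cap H_{t+1}$. By (a), the minimizer of $P$ on either subspace is $\tilde x_t$. Since $\beta$ is settled, $\beta=\tilde x_t$.

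It follows that $\beta^{[t]}\in\{\tilde x_0,\dots,\tilde x_t\}$ for $t\le T-2$. Property (d) gives the required bound on the gap for these $t$.

**Rounds that start with a PGD step.** The preceding argument applies to these rounds once we show that the step keeps pair $t$ tied. Let $x=\tilde x_{t-1}$, and let $\beta^+$ be the result of a step of size $\gamma>0$ with $P(\beta^+)\le P(x)$. Then $\beta^+\in\mathcal B$, and it minimizes

$$
\Psi(\beta)=\nabla f_{E(\theta)}(x)^T(\beta-x)+\theta J(\beta)+\frac{\|\beta-x\|^2}{2\gamma}.
$$

Form $\bar\beta\in\mathcal B$ from $\beta^+$ by resetting the ladder that contains pair $t$ to its values in $x$. On $\mathcal B$, the function $J$ is a sum of functions of the separate groups. On the ladder in question, $\nu_{t-1}$ vanishes, so $\nabla f_{E(\theta)}(x)$ agrees there with $-\theta\sigma_{t-1}$. The subgradient inequality now gives

$$
\Psi(\beta^+)-\Psi(\bar\beta)\ge\frac{\|\beta^+-\bar\beta\|^2}{2\gamma}.
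$$

Hence $\beta^+=\bar\beta$, and pair $t$ remains tied.

**Choice of $k$ and $m$.** For $p\ge11$ and $\kappa\ge C$, take

$$
m=\min\Big\{\Big\lfloor\frac{p-1}{10}\Big\rfloor,\Big\lfloor\frac\kappa C\Big\rfloor\Big\},\qquad k=\min\Big\{m,\Big\lfloor\sqrt{\frac\kappa{Cm}}\Big\rfloor\Big\}.
$$

Then $1\le k\le m$, $5(k+m)\le p-1$, and $Ck^2m\le\kappa$. Furthermore,

$$
T-2\ge3km\ge\tfrac32\min\{m^2,\sqrt{\kappa m/C}\}\ge c\min\{\kappa,\sqrt{\kappa p},p^2\}
$$

for an absolute constant $c>0$. Applying (F2) restores the prescribed penalty sequence and completes the proof. ∎
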